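# Multilevel ZOFO: A Random Adapter Removes the Top of the Spectrum from the Cost of Convex Zeroth-Order Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid fine-tuning differentiates a small adapter and reaches the other weights only through loss values. We quantify how many queries the adapter saves. Queries are exact, the adapter acts linearly along $k$ frozen Gaussian directions, and the loss is convex with all Hessians dominated by one matrix. The eigenvalues of this matrix are known and its eigenvectors are not.

Let $\kappa=\kappa_1\ge\kappa_2\ge\cdots$ be these eigenvalues, scaled by the target accuracy. We give a method that uses
$$\kappa^{o(1)}\sum_{i>ck}\min\{\kappa_i,\sqrt{\kappa_i}\}$$
loss values and $\kappa^{1/2+o(1)}$ adapter gradients, in any ambient dimension. A lower bound for all randomized algorithms matches the total, up to a factor $\kappa^{o(1)}$ and a constant factor in $k$, in two regimes. In the first, the number of eigenvalues comparable to $\kappa$ exceeds a fixed power of $\kappa$. In the second, $k$ exceeds such a power and the remaining sum exceeds a constant multiple of $k$. The lower bound rests on a hardness result for solving linear systems from arbitrary adaptive linear measurements. We also prove an upper bound for nonconvex losses with controlled negative curvature.

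## 1 Introduction

The memory cost of backpropagation limits the fine-tuning of large language models. Parameter-efficient fine-tuning (PEFT) responds by differentiating only a small adapter, which restricts the models that can be reached. Zeroth-order (ZO) methods such as MeZO [2] can move every weight, but each forward pass returns a single number.

Shirkavand, Yu, He and Huang [1] combine the two in Bilevel ZOFO. An inner first-order (FO) loop tunes the adapter, and an outer ZO loop tunes the backbone. They report that the inner loop makes the outer one faster and more stable. Their convergence bound does not explain this effect. It scales with the same effective rank as the bound for MeZO, and it does not improve as the adapter grows.

This leaves a basic question: *how many forward passes are the gradients of a $k$-parameter adapter worth?* An answer needs both an algorithm and a lower bound, since a hybrid method might otherwise just be compensating for a poor ZO baseline.

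For convex losses, the answer comes from treating each curvature scale $\nu$ separately.

- Scale $\nu$ takes about $\sqrt\nu$ gradient steps. These can be taken in a random subspace whose dimension is the effective dimension $D(\nu)=\sum_i\kappa_i/(\kappa_i+\nu)$.
- Such a step costs about $D(\nu)$ forward passes. If $D(\nu)\lesssim k$, the adapter can serve as the subspace, and the step costs one adapter gradient.

The adapter therefore pays for the top $\Theta(k)$ eigenvalues, although it was drawn with no knowledge of their eigenvectors.

### 1.1 Contributions

All results use the exact oracle and the global Hessian bound of Section 3.1.

1. We introduce Multilevel ZOFO and prove the bound in the abstract for convex losses (Theorem 1). To our knowledge it is new even for $k=0$. With unknown eigenvectors, a dimension-free bound in terms of $\sum_i\sqrt{\kappa_i}$ was available only for quadratics [3].
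2. We prove a lower bound for every randomized algorithm and every frozen linear adapter chosen independently of the loss (Theorem 2). It nearly matches Theorem 1 in the two high-dimensional regimes of Corollary 3.
3. We separate hybrid fine-tuning from both of its components (Corollary 4). For $k\ge\mathrm{poly}(\kappa)$, there is a convex class on which adapter tuning fails, pure ZO needs $\Omega(k\sqrt\kappa)$ queries, and the hybrid method needs $k\kappa^{o(1)}$.
4. We extend the upper bound to stationary points of losses with controlled negative curvature (Theorem 5).

## 2 Related work

### 2.1 Zeroth-Order and Hybrid Fine-Tuning

The analyses in [2, 4, 5] replace the ambient dimension by a Hessian trace. Yue et al. [3] obtain the trace of the square root of the Hessian for quadratics. Their results for other losses need a Lipschitz Hessian and retain a term linear in the dimension. Accelerated coordinate descent [6] also gives a sum of square roots, provided the eigenbasis is known.

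Convergence bounds for hybrid fine-tuning appear in [1, 7], and mixed oracles for two-block problems are studied in [8]. Our adapter is the random-subspace model of Aghajanyan et al. [9].

### 2.2 Sketching and Query Lower Bounds

Our inner iteration adapts iterative dual random projection [10], and our outer iteration is an accelerated proximal method as in Catalyst [11]. For linear systems, it is known that a sketch removes large eigenvalues [12] and that sketches can be nested [13]. Those methods build preconditioners from a fixed matrix. Here the Hessian varies from point to point and is never available.

Random matrices give lower bounds for matrix–vector queries [14, 15]. We count scalar measurements instead, after giving away a number of matrix–vector products proportional to the dimension. Recent exact-value lower bounds [16, 17] concern nonconvex stationarity without an adapter. Our resolvent identities use the standard combination of Gaussian integration by parts and the Poincaré inequality, as in [18]. We apply it to the algorithm's posterior distribution.

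## 3 Hybrid Model with a Multilevel Zeroth-Order-First-Order Method

### 3.1 Preliminaries and Notation

A backbone $\theta\in\mathbb R^d$ and an adapter $p\in\mathbb R^k$ have loss $F(\theta,p)=L(\theta+Ap)$. The matrix $A\in\mathbb R^{d\times k}$ is drawn once, independently of $L$, and is known. It is *Gaussian* if its entries are independent $N(0,1/k)$ variables. When both levels use the same data, the bilevel problem of [1] amounts to minimizing $L$.

A *value query* at $w$ returns $L(w)$. An *adapter query* returns $A^\top\nabla L(w)$. The case $k=0$ is pure ZO optimization.

**Assumption 1.** The loss $L$ is $C^2$ and has a minimizer $w^*$ with $\|w^*\|\le R$. There is a matrix $H$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$ such that $0\preceq\nabla^2L(w)\preceq H$ for all $w$. The algorithm knows $R$ and the $\lambda_i$, but not $H$.

An algorithm *succeeds* if, for every such $L$, its output satisfies $L(\hat w)-L(w^*)\le\epsilon$ with probability at least $2/3$. The probability is over $A$ and the algorithm's own randomness. Define
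$$\kappa_i=\frac{\lambda_iR^2}{\epsilon},\qquad \kappa=\kappa_1,\qquad S(t)=\sum_{i>t}\min\{\kappa_i,\sqrt{\kappa_i}\},$$
$$D(\nu)=\sum_i\frac{\lambda_i}{\lambda_i+\nu},\qquad H_\nu=\nu H(H+\nu I)^{-1},\qquad H_0=0 .$$

We write $\|u\|_H^2=u^\top Hu$, and inverses of $H$ and $H_\nu$ are taken on the range of $H$. The letters $c,C$ denote positive absolute constants. We set $\Gamma(K)=\exp(C\sqrt{\log K\log\log K})=K^{o(1)}$, where $C$ may change between occurrences.

**Definition.** A matrix $Z$ with $d$ rows is a *$\nu$-sketch* of $H$ if
$$\big|\|Z^\top h\|^2-\|h\|^2\big|\le\tfrac18\big(\|h\|^2+\nu\|h\|_{H^{-1}}^2\big)\quad\text{for all }h\in\operatorname{range}H.\tag{1}$$

A $\nu$-sketch remains a sketch at every larger scale. The matrix with no columns is a $\nu$-sketch for $\nu\ge7\lambda_1$. Finally, let
$$\operatorname{prox}(Z,\nu,w)=\arg\min_x\ L(w+Zx)+\tfrac\nu2\|x\|^2 .$$

### 3.2 Multilevel Method

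Fix scales $\nu_j=B^j\nu_0$ for $0\le j\le J$, and a $\nu_j$-sketch $Z_j$ for each. The sketches become narrower as $j$ grows. The last one is either the adapter or empty. The others are Gaussian matrices, along which we differentiate by finite differences. The parameters $B$ and $\ell$ are set in Appendix A.1.

**Algorithm 1 (Multilevel ZOFO).** The procedure $\mathrm{Solve}_j(w)$ approximates $\operatorname{prox}(Z_j,\nu_j,w)$.

1. If $j=J$, run accelerated gradient descent from $0$ using adapter queries, and return the result. If $Z_J$ is empty, there is nothing to compute.
2. Otherwise put $\nu=\nu_{j+1}$ and $\tau=\nu-\nu_j$. Return the result of $O(\sqrt B\ell)$ accelerated gradient steps, started at $0$, on
$$\mathcal E(v)=\min_u\ L(w+Z_ju)+\tfrac{\nu_j}2\|u\|^2+\tfrac\tau2\|u-v\|^2 .$$
3. To approximate $\nabla\mathcal E(v)$, set $q=\tau v/\nu$, $x=0$ and $y=0$, and repeat $O(\ell)$ times:
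   - $w'\leftarrow w+Z_j(q+x)-Z_{j+1}y$;
   - $y\leftarrow\mathrm{Solve}_{j+1}(w')$ (inner adaptation);
   - $x\leftarrow-\nu^{-1}Z_j^\top\nabla L(w'+Z_{j+1}y)$ (outer ZO step).

   Then use $\tau(v-q-x)$ as the gradient.

As in [1], every ZO derivative is measured after the inner level has adapted. The next round subtracts the old inner solution, so the inner level does not shift the fixed point.

## 4 Theoretical Guarantees

**Theorem 1.** There is an absolute constant $c_0>0$ with the following property. Suppose Assumption 1 holds, $\kappa\ge16$, and the adapter is Gaussian with $k\ge0$ columns. Then Multilevel ZOFO succeeds with at most
$$\Gamma(\kappa)\,S(c_0k)\ \text{ value queries}\qquad\text{and}\qquad\Gamma(\kappa)\sqrt\kappa\ \text{ adapter queries}.$$
If $S(c_0k)\le c_0k$, it makes no value queries.

**Theorem 2.** There are absolute constants $\gamma\in(0,1]$ and $C_*\ge16$ with the following property. Let $A$ have any distribution independent of the loss. Suppose a randomized algorithm succeeds under Assumption 1 with at most $N$ queries, of which at most $N_0$ are value queries outside the range of $A$.

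(a) For every index $r\ge C_*$ with $\kappa_r\ge C_*$, we have $N\ge c\min\{\sqrt{\kappa_r},r^\gamma\}$. If also $r\ge400k$, then
$$N_0\ge c\,r\min\{\sqrt{\kappa_r},r^\gamma\},$$
however many other queries are made.

(b) If $\kappa\ge C_*$, then
$$N\log\kappa+k+1\ \ge\ c\sum_{i>400k}\min\{\kappa_i,\sqrt{\kappa_i},i^\gamma\}.$$

Let $N^*(k)$ be the least total number of queries with which an algorithm succeeds using a Gaussian adapter. Put
$$\Psi(t)=\sqrt\kappa+S(t)\,\mathbf 1\{S(t)>t\}.$$

**Corollary 3.** There is an absolute constant $C$ with the following property. Suppose Assumption 1 holds and $\kappa\ge C$, and let $r=\lceil\kappa^{1/(2\gamma)}\rceil$. Assume either that (i) $r\le d$ and $\kappa_r\ge\kappa/2$, or that (ii) $k\ge r$ and $S(Ck)>Ck$. Then
$$\frac{c\,\Psi(Ck)}{\log\kappa}\ \le\ N^*(k)\ \le\ \Gamma(\kappa)\,\Psi(c_0k).$$

**Corollary 4.** Let $\kappa\ge C_*$, $k\ge C\kappa^{1/(2\gamma)}$ and $d\ge400k$. In Assumption 1, take $\kappa_i=\kappa$ for $i\le c_0k$, then $\kappa_i=C_*$ up to index $400k$, and $\kappa_i=0$ afterwards.

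- No method that only tunes the adapter succeeds.
- Every successful pure ZO method needs $\Omega(k\sqrt\kappa)$ queries.
- With a Gaussian adapter, Multilevel ZOFO succeeds with $k\kappa^{o(1)}$ queries.

The next result uses the stationarity criterion of [1].

**Theorem 5.** Let $L$ be $C^2$ with $-H_\rho\preceq\nabla^2L\preceq H$ everywhere, where $0<\rho\le\lambda_1$. Suppose $L(0)-\inf L\le\Delta$ and $\rho\Delta/\epsilon^2\ge16$, and that $\rho$, $\Delta$ and the $\lambda_i$ are known. With a Gaussian adapter, a point with $\|\nabla L(\hat w)\|\le\epsilon$ can be found with probability at least $2/3$ using at most
$$\Gamma\Big(\frac{\lambda_1\Delta}{\epsilon^2}\Big)\,\frac\Delta{\epsilon^2}\Big(\sqrt{\rho\lambda_1}+\sum_{i\le c_0k}\min\{\lambda_i,\rho\}+\sum_{i>c_0k}\min\{\lambda_i,\sqrt{\rho\lambda_i}\}\Big)$$
queries.

**Remark.** Up to a factor of two, $H_\rho$ is $H$ with its eigenvalues clipped at $\rho$. The usual effective-rank bound is $\Delta\epsilon^{-2}\sum_i\lambda_i$. Theorem 5 improves on it when the trace is dominated by large eigenvalues that occur only as positive curvature.

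## 5 Conclusions

In the convex model studied here, the gradients of a random $k$-parameter adapter remove the top $\Theta(k)$ eigenvalues from the number of forward passes. In the regimes of Corollary 3, no algorithm gains substantially more. Hybrid fine-tuning beats both of its components when the spectrum has stiff outliers that fit in the adapter and a bulk that does not.

## Limitations

We use exact full-batch queries, one global Hessian bound, and the same data at both levels. The adapter is linear and frozen, so the results do not directly cover LoRA or prompt tuning. We do not count arithmetic, and we report no experiments. The exponent $\gamma$ is small and has not been optimized. We claim optimality only in the regimes of Corollary 3, and we prove no lower bound for Theorem 5.

## A Proofs

### A.1 Analysis of Algorithm 1

In this subsection, $L$ is bounded below and $-H_\rho\preceq\nabla^2L\preceq H$, with $\rho=0$ allowed. All scales satisfy $\nu\ge4\rho$ and $\nu>0$. We begin with two known results.

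**Lemma 6** (from Koltchinskii and Lounici [19]). Let $t\ge1$ and $m\ge C_0(D(\nu)+t)$, where $C_0$ is an absolute constant. A $d\times m$ matrix with independent $N(0,1/m)$ entries is a $\nu$-sketch with probability at least $1-e^{-t}$.

*Proof.* Suppose $\|\Sigma\|\le1$. By [19], the sample covariance of $m$ draws from $N(0,\Sigma)$ is within $C(\sqrt\beta+\beta)$ of $\Sigma$ in operator norm with probability at least $1-e^{-t}$, where $\beta=(\operatorname{tr}\Sigma+t)/m$. For $\Sigma=H_\nu/\nu$, condition (1) reads $\|\Sigma^{1/2}(ZZ^\top-I)\Sigma^{1/2}\|\le1/8$. ∎

**Lemma 7** (from Schmidt, Le Roux and Bach [20, Proposition 4]). Consider a $\mu$-strongly convex, $Q\mu$-smooth function with minimizer $v^*$. Run the accelerated gradient method from $0$ with gradient errors of norm at most $\zeta$. Its iterates satisfy
$$\|v_t-v^*\|\le C\sqrt Q\,\big(e^{-t/(2\sqrt Q)}\|v^*\|+\zeta/\mu\big).$$
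Its query points have the form $v_t+\beta(v_t-v_{t-1})$ with $0\le\beta\le1$.

Applying (1) to $h=H^{1/2}u$ and to $h=H_\rho^{1/2}u$ shows that every $\nu$-sketch satisfies
$$\|H^{1/2}Z\|^2\le\tfrac98\lambda_1+\tfrac\nu8,\qquad\|H_\rho^{1/2}Z\|^2\le\tfrac98\rho+\tfrac\nu8\le\tfrac\nu2.\tag{2}$$
So the objective defining $\operatorname{prox}(Z,\nu,w)$ is $\nu/2$-strongly convex and $\frac98(\lambda_1+\nu)$-smooth.

The next lemma shows that the inner loop contracts at a rate independent of $\lambda_1$.

**Lemma 8.** Let $Z$ and $Z'$ be $\nu$-sketches. Put
$$x^*=\operatorname{prox}(Z,\nu,w),\qquad g^*=\nabla L(w+Zx^*),\qquad y^*=-Z'^\top g^*/\nu .$$
Given $(x,y)$, let
$$w'=w+Zx-Z'y,\qquad y_+=\operatorname{prox}(Z',\nu,w'),\qquad x_+=-Z^\top\nabla L(w'+Z'y_+)/\nu .$$
Define $e=Z(x-x^*)-Z'(y-y^*)$, and define $e_+$ in the same way from $(x_+,y_+)$. Then
$$\|e_+\|_{H_\nu}\le0.4\|e\|_{H_\nu},\qquad\max\{\|x_+-x^*\|,\|y_+-y^*\|\}\le2\|e\|_{H_\nu}/\sqrt\nu .$$

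*Proof.* Let $h=\nabla L(w'+Z'y_+)-g^*$. The optimality conditions give
$$x_+-x^*=-Z^\top h/\nu,\qquad y_+-y^*=-Z'^\top h/\nu .$$
The two points at which the gradients are taken differ by $e+Z'(y_+-y^*)$. Let $X$ be the average Hessian on the segment between them. Then $h=X(e-Z'Z'^\top h/\nu)$. This vector lies in the range of $H$, and rearranging gives
$$h=X_\nu\big(e-(Z'Z'^\top-I)h/\nu\big),\qquad X_\nu=\nu X(X+\nu I)^{-1}.$$

The map $t\mapsto\nu t/(t+\nu)$ is operator monotone on $(-\nu,\infty)$. Since $H_\rho\preceq\frac\nu4I$ and $H_\rho\preceq H_\nu$, we get $-\frac43H_\nu\preceq X_\nu\preceq H_\nu$.

Write $\|h\|_*^2=\|h\|^2_{H_\nu^{-1}}=\|h\|^2/\nu+\|h\|_{H^{-1}}^2$. Condition (1) gives $\|(ZZ^\top-I)h/\nu\|_{H_\nu}\le\|h\|_*/8$, and likewise for $Z'$. Therefore
$$\|h\|_*\le\tfrac43\big(\|e\|_{H_\nu}+\tfrac18\|h\|_*\big),\qquad\text{so}\qquad\|h\|_*\le1.6\|e\|_{H_\nu}.$$
The vector $e_+=-(ZZ^\top-Z'Z'^\top)h/\nu$ has $H_\nu$-norm at most $\|h\|_*/4$, which proves the first claim. The second follows from $\|Z^\top h\|^2\le\frac98\nu\|h\|_*^2$ and the same bound for $Z'$. ∎

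**Proposition 9.** Let $K\ge16$, $B=\exp\sqrt{\log K\log\log K}$ and $\nu_j=B^j\nu_0$. Let each $Z_j$ be a $\nu_j$-sketch. Assume $\nu_j<7\lambda_1$ for $j<J$, and also for $j=J$ unless $Z_J$ is empty. Suppose
$$\lambda_1\le K\nu_0,\qquad L(w)-\inf L\le K\nu_0\delta^2 .$$
With $\ell=C(J+1)\log K$, the output of $\mathrm{Solve}_0(w)$ is within $\delta$ of $\operatorname{prox}(Z_0,\nu_0,w)$. For each $j<J$, the procedure evaluates $Z_j^\top\nabla L$ by finite differences at most $\Gamma(K)\sqrt{\nu_j/\nu_0}$ times. It evaluates $Z_J^\top\nabla L$ at most $\Gamma(K)\sqrt{\lambda_1/\nu_0}$ times.

*Proof.* Rescale so that $\nu_0=\delta=1$. Write "poly" for $K$ raised to an absolute constant. By (2), all $\nu_j$ and $\|H^{1/2}Z_j\|$ are at most poly.

Define the size of a point by $s(w)=1+\|\nabla L(w)\|_{H^{-1}}$. The upper Hessian bound shows that $\nabla L(w)$ lies in the range of $H$ and that $\|\nabla L(w)\|_{H^{-1}}^2\le2(L(w)-\inf L)$. So the initial size is at most poly. Since $-H\preceq\nabla^2L\preceq H$,
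$$s(w+Z_ju)\le s(w)+\mathrm{poly}\cdot\|u\|,\qquad\|Z_j^\top\nabla L(w)\|\le\mathrm{poly}\cdot s(w).\tag{3}$$

We claim that, for a large absolute constant $a$, the error of $\mathrm{Solve}_j(w)$ is at most $K^{-aj}$ whenever $s(w)\le K^{a(j+1)}$. The exponents in poly will not depend on $a$ or $j$, and the constant in $\ell$ is chosen after $a$. For $j=J$ with $Z_J$ nonempty, the claim follows from Lemma 7 with $O(\sqrt{\lambda_1/\nu_J}\,\ell)$ steps.

Let $j<J$, assume the claim for $j+1$, and put $\zeta=K^{-a(j+1)}$. The function $\mathcal E$ is a Moreau envelope. It is $\tau$-smooth, has condition number at most $1+2\tau/\nu_j\le2B$, and is minimized at $\operatorname{prox}(Z_j,\nu_j,w)$. This minimizer has norm at most $\mathrm{poly}\cdot s(w)$. Completing the square gives
$$\nabla\mathcal E(v)=\tau\big(v-q-\operatorname{prox}(Z_j,\nu,w+Z_jq)\big).$$

Choose the finite-difference step so that its error is at most $\zeta$, which is possible by (2). As long as the points $w'$ have size at most $K^{a(j+2)}$, every update of $(x,y)$ is computed within $\mathrm{poly}\cdot\zeta$. Apply Lemma 8 at the base point $w+Z_jq$. The $t$-th inner iterate is then within
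$$\mathrm{poly}\cdot\big(0.4^t\,s(w+Z_jq)+\zeta\big)$$
of $(x^*,y^*)$. By (3), the norm of $(x^*,y^*)$ is at most $\mathrm{poly}\cdot s(w+Z_jq)$.

Now induct along the run. If all earlier gradients of $\mathcal E$ had error at most $\mathrm{poly}\cdot\zeta$, Lemma 7 bounds the next query point by $\mathrm{poly}\cdot s(w)$. Each successive $w'$ in its inner loop then has size at most $\mathrm{poly}\cdot s(w)\le K^{a(j+2)}$. After $O(\ell)$ rounds the geometric term is below $\zeta$, so this gradient satisfies the same error bound. By Lemma 7, the output error is at most $\mathrm{poly}\cdot\zeta\le K^{-aj}$. This proves the claim.

One call at level $j<J$ makes at most $C\sqrt B\ell^2$ recursive calls, and as many gradient evaluations. Level $j$ therefore makes at most $(C\ell^2)^{j+1}\sqrt B\sqrt{\nu_j}$ evaluations in total, and level $J$ makes at most $(C\ell^2)^{J+1}\sqrt{\lambda_1}$. Since $J=O(\sqrt{\log K/\log\log K})$, the prefactors are at most $\Gamma(K)$. ∎

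### A.2 Proof of Theorem 1

Rescale so that $R=\epsilon=1$, and hence $\lambda_i=\kappa_i$. Take $\nu_0=1$, $\delta=1/\kappa$, $K=\kappa^3$ and $c_0=1/(50C_0)$.

*Choice of sketches.* Let $J$ be the first index with $\nu_J\ge7\lambda_1$ or $D(\nu_J)\le2c_0k$. Note that $D(\nu)\ge1/8$ whenever $\nu<7\lambda_1$.

If $\nu_J\ge7\lambda_1$, let $Z_J$ be empty. Otherwise let $Z_J=A$. In that case $k\ge C_0(D(\nu_J)+3)$, so Lemma 6 applies with $t=3$. For $j<J$, draw $Z_j$ with $m_j=\lceil C_0(D(\nu_j)+\log(20J))\rceil$ columns. With probability at least $0.9$, all these matrices are sketches at their scales.

*Accuracy.* Put $Y=H^{1/2}Z_0$ and $u=H^{1/2}w^*$. Condition (1) gives $YY^\top+I\succeq\frac78(H+I)$. The ridge regression identity then yields
$$\min_x\ \|Z_0x-w^*\|_H^2+\|x\|^2=u^\top(YY^\top+I)^{-1}u\le\tfrac87 .$$
Hence $\min_x\{L(Z_0x)+\frac12\|x\|^2\}\le L(w^*)+\frac47$.

Since $L(0)-L(w^*)\le\kappa/2$, Proposition 9 applies at $w=0$. Its error adds at most $\frac9{16}(\kappa+1)\delta^2\le\frac37$ to the objective. So $\hat w=Z_0\,\mathrm{Solve}_0(0)$ has excess loss at most $1$.

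*Query count.* For $j<J$ we have $D(\nu_j)>2c_0k$, while the indices $i\le c_0k$ contribute at most $c_0k$ to $D(\nu_j)$. Thus
$$\sqrt{\frac{\nu_j}{\nu_0}}\,D(\nu_j)\le2\sqrt{\frac{\nu_j}{\nu_0}}\sum_{i>c_0k}\frac{\lambda_i}{\lambda_i+\nu_j}\le2\sum_{i>c_0k}\min\Big\{\frac{\lambda_i}{\nu_0},\sqrt{\frac{\lambda_i}{\nu_0}}\Big\}.\tag{4}$$
One evaluation at level $j$ costs $m_j+1\le CD(\nu_j)\log(20J)$ values. Proposition 9 and (4) give both query bounds. If $S(c_0k)\le c_0k$, then $D(1)\le2c_0k$, so $J=0$ and only the adapter is queried. ∎

### A.3 Proof of Theorem 5

Put $\nu=\nu_0=4\rho$ and $n=\lceil96\nu\Delta/\epsilon^2\rceil$. Starting at $0$, perform $n$ steps $w\leftarrow w+Z_0\,\mathrm{Solve}_0(w)$, and output one of the $n$ new points uniformly at random. Use
$$\delta=\frac{c\,\epsilon^2}{\lambda_1\sqrt{\lambda_1\Delta}},\qquad K=C\Big(\frac{\lambda_1\Delta}{\epsilon^2}\Big)^3 .$$
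Choose $J$ and $Z_J$ as in Appendix A.2, but require $J\ge1$. Redraw $Z_0,\dots,Z_{J-1}$ at every step, with $m_j=\lceil C_0(D(\nu_j)+1+\log(20nJ))\rceil$.

At a point $w$, put $g=\nabla L(w)$ and $H'=H+\beta gg^\top$, where $\beta=10\nu/\epsilon^2$. By interlacing, the effective dimension of $H'$ is at most $D(\nu)+1$. Since $Z_0$ is fresh, Lemma 6 applies to $H'$. A sketch of $H'$ is also a sketch of $H$. With probability at least $0.9$, all sketch conditions hold at every step, and we work on this event.

First consider an exact step. Let $x=\operatorname{prox}(Z_0,\nu,w)$, $w_+=w+Z_0x$, $g_+=\nabla L(w_+)$ and $\chi=L(w)-L(w_+)$. Then $Z_0^\top g_+=-\nu x$, and (2) gives
$$\|Z_0x\|_{H_\rho}^2\le\tfrac\nu2\|x\|^2\le\chi .$$
The function $L+\frac12\|\cdot\|_{H_\rho}^2$ is convex with Hessian at most $2H$. Co-coercivity gives
$$\tfrac14\|g-g_+-H_\rho Z_0x\|_{H^{-1}}^2\le\chi-\nu\|x\|^2+\tfrac12\|Z_0x\|_{H_\rho}^2\le\chi .$$
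Also $\|H_\rho Z_0x\|_{H^{-1}}^2\le\chi$. Hence $\|g-g_+\|_{H^{-1}}^2\le9\chi$, and so $\|g_+\|_{H'^{-1}}^2\le9\chi+1/\beta$. Applying (1) for $H'$ to $g_+$ yields
$$\|g_+\|^2\le\tfrac87\Big(\nu^2\|x\|^2+\tfrac\nu8\big(9\chi+1/\beta\big)\Big)\le4\nu\chi+\epsilon^2/70 .$$

Suppose inductively that $L(w)-\inf L\le3\Delta$, so that Proposition 9 applies. Replacing $w_+$ by the computed point $\tilde w$ changes the gradient by at most $C\lambda_1\delta$. It changes the loss by at most $\sqrt{6\nu\Delta}\,\delta+C\lambda_1\delta^2$. For small $c$ we obtain
$$\|\nabla L(\tilde w)\|^2\le8\nu\big(L(w)-L(\tilde w)\big)+\epsilon^2/12 .$$
In particular, a step raises the loss by at most $\epsilon^2/(96\nu)$, which preserves the inductive bound.

Summing over the steps shows that the average squared gradient norm is at most $\epsilon^2/6$. By Markov's inequality, the total failure probability is at most $0.1+1/6<1/3$. The query bound follows from Proposition 9, from (4) at levels $1\le j<J$, and from $\nu D(\nu)\le\sum_i\min\{\lambda_i,\nu\}$ at level $0$. ∎

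### A.4 A lower bound for linear measurements

Give the symmetric $r\times r$ matrices the Frobenius inner product. Let $M$ be a centered Gaussian element of this space with variance $\sigma^2=2/r$ in every unit direction. This is the Gaussian orthogonal ensemble, with limiting spectrum $[-2,2]$.

**Proposition 10.** There are absolute constants $T_0,c>0$ and $\gamma\in(0,1]$ with the following property. Let $T_0\le T\le r^\gamma$, $\mu=T^{-2}$ and $z=2+\mu$. Fix a unit vector $b$ and a subspace $\mathcal A$ of dimension at most $r/400$.

Suppose an algorithm is given $Ma$ for all $a\in\mathcal A$, makes $N\le crT$ adaptive measurements $\langle V,M\rangle$ with arbitrary symmetric $V$, and outputs $\hat x$. Put $x^*=(zI-M)^{-1}b$. With probability at least $0.9$,
$$\|M\|<2+\mu/2,\qquad\|x^*\|^2\le2T,\qquad\|\hat x-x^*\|^2>T/16 .$$

The solution has squared norm of order $T$. We will show that $r$ measurements add only $O(1)$ to the squared norm of its posterior mean.

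*Proof.* Fix the algorithm's random seed. Call a quantity *negligible* if it is at most $CT^Cr^{-1/4}$. For random matrices, $X\approx X'$ means that $\mathbb E\|X-X'\|$ is negligible. By taking $\gamma$ small and $T_0$ large, we can make every negligible quantity below smaller than any prescribed constant.

**Step 1: truncation.** Put $\Lambda=2/\mu$ and $G=\varphi(M)$, where $\varphi(t)=1/\max\{z-t,\mu/2\}$. Then $0\prec G\preceq\Lambda I$. In Frobenius norm, $G$ is a $\Lambda^2$-Lipschitz function of $M$, and $G^2$ is $2\Lambda^3$-Lipschitz.

On the event $\mathcal G=\{\|M\|<2+\mu/2\}$ we have $G=(zI-M)^{-1}\succeq I/5$. The bound $\Pr(\|M\|\ge2+t)\le2e^{-rt^2/4}$ from [21] gives $\Pr(\mathcal G^c)\le2e^{-r\mu^2/16}$.

The expected spectral distribution of $M$ is within $Cr^{-1/4}$ of the semicircle law in Kolmogorov distance [22]. Under that law, $\varphi$ has mean $(z-\sqrt{z^2-4})/2\le1$, and $\varphi^2$ has mean
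$$\tfrac12\big(z/\sqrt{z^2-4}-1\big)\in[(T-1)/2,\ T/2].$$
Both functions are monotone and bounded by $\Lambda^2$. By rotation invariance,
$$\mathbb EG\preceq1.05\,I,\qquad\tfrac T3I\preceq\mathbb EG^2\preceq TI.\tag{5}$$

**Step 2: the posterior.** Let $P$ be the projection onto $\mathcal A^\perp$. The part of $M$ that is initially unobserved lies in $\mathcal U_0=\{V:V=PVP\}$.

Orthonormalize the measurements, replacing redundant ones by new ones. We may then assume that the $t$-th measurement $V_t$ is a unit element of $\mathcal U_{t-1}$ determined by the past, where $\mathcal U_t=\mathcal U_{t-1}\cap V_t^\perp$. All times below are at most $rT$, which is less than $\dim\mathcal U_0$.

Let $\mathbb E_t$ denote conditional expectation given the initial data and the first $t$ answers. By induction, $M-\mathbb E_tM$ is conditionally $N(0,\sigma^2I)$ on $\mathcal U_t$. Define
$$G_t=\mathbb E_tG,\qquad W_t=\mathbb E_tG^2,\qquad x_t=G_tb,\qquad\mathcal S_t[X]=\sigma^2\sum_VVXV,$$
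where $V$ ranges over an orthonormal basis of $\mathcal U_t$.

The map $\mathcal S_t$ is self-adjoint, and its squared Hilbert–Schmidt norm is $\sigma^4\dim\mathcal U_t\le4$. Bessel's inequality gives $\|\mathcal S_t[xx^\top]\|\le\sigma^2\|x\|^2$. Hence
$$|x^\top\mathcal S_t[X]x|\le2r^{-1/2}\|X\|_F\|x\|^2.\tag{6}$$

The Gaussian Poincaré inequality gives $\operatorname{Var}_t\langle X,G\rangle\le\sigma^2\Lambda^4\|X\|_F^2$. The same holds for $G^2$ with $4\Lambda^6$ in place of $\Lambda^4$, and both bounds also hold unconditionally. We record three estimates:
$$\mathcal S_t[G]\approx\mathcal S_t[G_t],\qquad\mathcal S_t[G^2]\approx\mathcal S_t[W_t],\tag{7}$$
$$\|\mathbb E_t[GV_tG]b-G_tV_tx_t\|\le2\Lambda^4r^{-1/2},\tag{8}$$
$$\mathbb E\|G_t-G_s\|_F^2\le\sigma^2\Lambda^4(t-s),\qquad\mathbb E\|W_t-W_s\|_F^2\le4\sigma^2\Lambda^6(t-s)\qquad(s\le t).\tag{9}$$

For (7), sum the conditional variances of the entries and use the Hilbert–Schmidt bound.

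For (8), pair the difference with a unit vector $u$. The result is $\langle V_t,\operatorname{Cov}_t(Gu,Gb)\rangle$. This covariance matrix has operator norm at most $\sigma^2\Lambda^4$, and hence Frobenius norm at most $\sigma^2\Lambda^4\sqrt r$.

For (9), note that, given the past, $G_t$ is a $\sigma\Lambda^2$-Lipschitz function of the standard Gaussian $\langle V_t,M\rangle/\sigma$. Apply the Poincaré inequality and sum the orthogonal martingale increments. The argument for $W_t$ is the same.

**Step 3: resolvent identities.** Gaussian integration by parts states that
$$\mathbb E_t[(M-\mathbb E_tM)\Phi(M)]=\sigma^2\sum_VV\,\mathbb E_t[\partial_V\Phi(M)]$$
for Lipschitz $\Phi$. On $\mathcal G$ we have
$$(zI-M)G=I,\quad(zI-M)G^2=G,\quad\partial_VG=GVG,\quad\partial_VG^2=GVG^2+G^2VG .$$
On $\mathcal G^c$, the terms involved are bounded by $Cr\Lambda^3(1+\|M\|)$, so their contribution is negligible.

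Put $Y_t=zI-\mathbb E_tM-\mathcal S_t[G_t]$. Taking $\Phi=G$ and $\Phi=G^2$, and using (7), gives
$$Y_tG_t\approx I,\qquad Y_tW_t\approx G_t+\mathcal S_t[W_t]G_t.\tag{10}$$
Multiply the second relation on the left by $G_t$ and use the transpose of the first:
$$W_t\approx G_t^2+G_t\,\mathcal S_t[W_t]\,G_t.\tag{11}$$

**Step 4: the initial information.** For symmetric $X$, we have $\mathcal S_0[X]=(\operatorname{tr}(PX)P+PXP)/r$. In the decomposition $\mathcal A\oplus\mathcal A^\perp$,
$$\mathbb E_0M=\begin{pmatrix}M_{11}&M_{21}^\top\\M_{21}&0\end{pmatrix}.$$
Let $\Omega$ be the event, determined by the initial data, on which all of the following hold:

- $\|M_{11}\|\le0.2$ and $\|M_{21}\|\le1.1$;
- $\mathcal S_0[G_0]\preceq1.15P$ and $\mathcal S_0[W_0]\succeq\frac T4P$;
- $G_0\succeq I/6$, and the errors in (10) and (11) at time $0$ have norm at most $0.01$.

Each item fails with negligible probability. For the first, use the bound from Step 1 and the fact that an $m\times n$ standard Gaussian matrix has norm above $\sqrt m+\sqrt n+t$ with probability at most $e^{-t^2/2}$ [21]. For the second, use (5) and the variance bounds. For the third, use Markov's inequality. Thus $\Pr(\Omega)\ge0.99$.

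On $\Omega$, consider a vector whose two components have norms $\alpha$ and $\beta$. The quadratic form of $Y_0$ at this vector is at least
$$1.8\alpha^2-2.2\alpha\beta+0.85\beta^2\ge0.1(\alpha^2+\beta^2).$$
So $\|Y_0^{-1}\|\le10$, and (10) bounds $G_0$. For a unit vector $u\in\mathcal A^\perp$, relation (11) gives
$$u^\top W_0u\ge\tfrac T4\|PG_0u\|^2-0.01\ge\tfrac T{144}-0.01 .$$
Therefore
$$\|G_0\|\le20,\qquad PW_0P\succeq\tfrac T{200}P\qquad\text{on }\Omega.\tag{12}$$

**Step 5: the unobserved directions act weakly on the posterior mean.** Write $\mathbb E'[\,\cdot\,]=\mathbb E[\mathbf 1_\Omega\,\cdot\,]$. For $V\in\mathcal U_t$, the vector $Vx_t$ lies in $\mathcal A^\perp$. By (12) and (6), on $\Omega$,
$$\tfrac T{200}\,x_t^\top\mathcal S_t[I]x_t\le x_t^\top\mathcal S_t[W_0]x_t\le x_t^\top\mathcal S_t[W_t]x_t+2r^{-1/2}\Lambda^2\|W_t-W_0\|_F .$$
The last term has negligible mean by (9). By (11) and (5), the mean of $x_t^\top\mathcal S_t[W_t]x_t$ is at most $T$ plus a negligible quantity. Hence
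$$\mathbb E'\Big[\sigma^2\sum_V\|Vx_t\|^2\Big]\le400,\tag{13}$$
where the sum is over an orthonormal basis of $\mathcal U_t$.

**Step 6: growth of the posterior mean.** Given the past, the derivative of $x_t$ with respect to $\langle V_t,M\rangle/\sigma$ is $\sigma\,\mathbb E_t[\partial_{V_t}G]b$. Put $U_t=G_t-G_0$. The Poincaré inequality, (8) and (12) give
$$\mathbb E'\|x_t-x_{t-1}\|^2\le3\sigma^2\Big(400\,\mathbb E'\|V_tx_t\|^2+\mathbb E\|U_tV_tx_t\|^2+\eta\Big),\tag{14}$$
where $\eta$ is negligible.

To bound the middle term, split time into windows of length $\lceil\sqrt r\rceil$. If $s$ is the start of the window containing $t$, then
$$\|U_tV_tx_t\|\le\|U_sV_tx_s\|+2\Lambda\|G_t-G_s\|_F .$$
The $V_t$ are orthonormal along every run. Bessel's inequality therefore bounds the sum of $\|U_sV_tx_s\|^2$ over the window by $\|U_s\|_F^2\|x_s\|^2$. By (9), this has mean at most $2T\Lambda^6$. There are $O(T\sqrt r)$ windows, so another use of (9) gives
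$$\sigma^2\sum_{t\le N}\mathbb E\|U_tV_tx_t\|^2\le CT^2\Lambda^6r^{-1/2}.$$
Thus the last two terms of (14) contribute at most $1$ over the whole run.

Now take any window $(s,s+n]$ with $n\le r/9600$, and put $\omega=\mathbb E'\|x_{s+n}-x_s\|^2$. Since $\Omega$ is known at time $0$, the quantity $\omega$ is the sum of the left sides of (14) over the window. For the same reason, $\mathbb E'\|x_t-x_s\|^2\le\omega$ throughout the window. We also have
$$\|V_tx_t\|^2\le2\|V_tx_s\|^2+2\|x_t-x_s\|^2 .$$
The $V_t$ in the window form an orthonormal family in $\mathcal U_s$, so (13) applies at time $s$. We obtain
$$\omega\le1200\,(800+2\sigma^2n\,\omega)+1\le C+\omega/2 .$$
Hence $\omega\le2C$. Summing over windows and using $\|x_0\|\le20$ on $\Omega$ gives
$$\mathbb E'\|x_N\|^2\le C(1+N/r).\tag{15}$$

**Step 7: conclusion.** By (5) and the variance bound for $b^\top G^2b$, with probability at least $0.99$ the event $\mathcal G$ holds and $T/4\le\|x^*\|^2\le2T$.

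Let $u$ be a unit vector parallel to $\hat x$. If in addition $\|\hat x-x^*\|^2\le T/16$, then $\langle u,Gb\rangle^2\ge3T/16$. On the other hand, (15) and the conditional variance bound give
$$\mathbb E'\langle u,Gb\rangle^2\le C(1+N/r)+\sigma^2\Lambda^4 .$$
For small $c$ and large $T_0$, Markov's inequality shows that $\Omega\cap\{\langle u,Gb\rangle^2\ge3T/16\}$ has probability at most $0.01$. A union bound completes the proof. ∎

### A.5 Proof of Theorem 2

Rescale so that $R=\epsilon=1$. The random losses below are independent of $A$, so we may condition on $A$ when bounding the probability of an accurate output.

**Part (a).** Put $T=\min\{\sqrt{\kappa_r/640},\,r^\gamma\}$, which is at least $T_0$ when $C_*$ is large. Let $\bar w$ denote the first $r$ coordinates of $w$, and define
$$L(w)=\frac{\kappa_r}5\Big(\frac12\bar w^\top(zI-M)\bar w-\frac{b^\top\bar w}{\sqrt{2T}}\Big).$$
Given the algorithm's output, let $\hat x$ be $\sqrt{2T}$ times its first $r$ coordinates.

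On the event of Proposition 10, this loss satisfies Assumption 1 with $H=\operatorname{diag}(\kappa_i)$ and $w^*=(x^*/\sqrt{2T},0)$. On the same event, the excess loss of the output is greater than
$$\frac{\kappa_r}5\cdot\frac\mu4\cdot\frac1{32}\ge1 .$$
For a successful algorithm, such an event has probability at most $1/3$. So the algorithm cannot be simulated with $crT$ measurements.

Suppose $r\ge400k$, and let $\mathcal A$ be the column span of the first $r$ rows of $A$. The initial data then determine every adapter query and every value on the range of $A$. Any other value needs one measurement, $\langle\bar w\bar w^\top,M\rangle$. Hence $N_0>crT$.

For general $k$, take $\mathcal A=\{0\}$. Every query is determined by the $r$ entries of $M\bar w$, so $Nr>crT$.

**Part (b).** We first show that
$$\sum_i\min\{\kappa_i,1\}\le C(N+k+1).\tag{16}$$
Let $\Theta$ be diagonal with entries $\min\{\kappa_{i+1},1\}$, where $\kappa_{d+1}=0$. Put $m=\operatorname{tr}\Theta$. We may assume $m\ge32$. Draw $\xi\sim N(0,I_d)$ and set $v=\Theta^{1/2}\xi/\sqrt m$. Then $\|v\|^2$ has mean $1$ and variance at most $2/m$, so it lies in $[1/2,2]$ with probability at least $3/4$.

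Fix a convex $C^2$ function $\psi$ that vanishes on $[1/4,\infty)$ and satisfies $\psi(1/8)>1$ and $\psi''\le\alpha$, for an absolute constant $\alpha$. Define
$$L(w)=\psi(\langle v,w\rangle)+\tfrac12w^\top\Theta w-\tfrac12v^\top\Theta w .$$
If $\|v\|^2\in[1/2,2]$, then $v/2$ is a minimizer of norm at most $1$. The Hessian is bounded by $\alpha vv^\top+\Theta$. The largest eigenvalue of this matrix is at most $2\alpha+1\le\kappa$. For $i\ge2$, its $i$-th eigenvalue is at most $\kappa_i$ by interlacing. Raising these eigenvalues to the $\kappa_i$ shows that Assumption 1 holds.

Thus, with probability at least $1/2$, we have both $\|v\|^2\in[1/2,2]$ and excess loss at most $1$. In that case $\langle v,\hat w\rangle\ge1/8$ and $\|\Theta^{1/2}\hat w\|\le3$. The unit vector $u$ in the direction of $\Theta^{1/2}\hat w$ then satisfies $\langle\xi,u\rangle^2\ge m/576$.

The run is determined by $A^\top v$, by $A^\top\Theta v$, and by $\langle v,w\rangle$ and $\langle v,\Theta w\rangle$ at the query points. These are at most $2k+2N$ adaptive linear measurements of $\xi$. Counting $u$ as one more and orthonormalizing gives $\mathbb E\langle\xi,u\rangle^2\le2k+2N+1$. This proves (16).

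Now put $t_i=\min\{\kappa_i,\sqrt{\kappa_i},i^\gamma\}$. If $i<C_*$ or $\kappa_i<C_*$, then $t_i\le C\min\{\kappa_i,1\}$, and (16) bounds the sum of these terms. For every other $i>400k$, part (a) gives $1\le t_i\le CN/i$. The sum of those terms is at most
$$\sum_{i\le CN}\min\{\sqrt\kappa,\ CN/i\}\le C'N\log\kappa .$$
This proves (b). ∎

### A.6 Proofs of Corollaries 3 and 4

*Corollary 3.* The upper bound is Theorem 1. For the lower bound, write $N=N^*(k)$, and note that $i^\gamma\ge\sqrt\kappa$ for $i\ge r$. If $400k\ge r$, Theorem 2(b) therefore gives
$$S(400k)\le C'(N\log\kappa+k+1).\tag{17}$$
If $400k<r$, then (i) holds, and Theorem 2(a) gives $N\ge cr\sqrt\kappa$. This bounds the terms with $i\le r$, so (17) holds again.

Under (i), Theorem 2(a) also gives $N\ge c\sqrt\kappa$. In either regime, if $S(Ck)>Ck$ and $C$ is large, (17) gives $N\log\kappa\ge cS(Ck)$. Under (ii), this also covers the term $\sqrt\kappa$, because $S(Ck)>k\ge\sqrt\kappa$. ∎

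*Corollary 4.* Theorem 2(a) with $r=400k$ gives $N_0>0$, which rules out adapter tuning alone. Applied without an adapter and with $r=\lfloor c_0k\rfloor$, it gives $\Omega(k\sqrt\kappa)$. Finally, $S(c_0k)=O(k)$ and $\sqrt\kappa\le k$, so Theorem 1 gives the third claim. ∎
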